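# Zero Training Error with Discrete Parameter Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete update schemes train low-precision models without keeping real-valued copies of the weights. Their general guarantees bound a gradient norm by a noise floor, and do not say whether the model ever fits its data. We prove that, on random inputs, discrete updates reach zero training error with a constant number of binary weights per example, which is optimal up to the constant. For the binary perceptron, we give a convex loss whose single-flip local minima all have margin of optimal order, so bit-flip descent succeeds from every initialisation. Rounding the output of a rotation-equivariant real-valued learner needs a logarithmic factor more weights. For fully connected two-layer networks with $\pm1$ weights, sign activations and $d$ inputs, $O(\log\log d)$ discrete gradient steps fit a number of examples proportional to the number of weights.

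## 1 Introduction

A binary weight takes one bit to store, but training it usually involves a high-precision latent value. Wilson, Zanasi and Constantinides [1] study updates that are themselves integer-valued and need no such value. They bound the average squared gradient by a floor that grows with the dimension, as do other analyses of low-precision training [2, 3, 4]. They also ask for models, such as Boolean circuits and binarised networks, in which discrete updates are more efficient than quantisation.

A gradient floor leaves open whether discrete updates can fit a training set at all. Fitting $n$ random labels takes about $n$ binary weights at least. We show that $O(n)$ suffice.

- **Perceptron.** With $n\le d/300$ random inputs in dimension $d$, an explicit loss has no spurious local minima under single flips, for any labels. Greedy flips, random improving flips and the multinomial update of [1] reach zero error in polynomial time from any starting point.
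- **Separation from rounding.** Training with a rotation-equivariant method and then rounding needs $d=\Omega(n\log n)$. In regression, its error is $\Omega(\sqrt{d\log n})$, against $O(\sqrt n)$ for bit flips.
- **Two layers.** A binarised network with $m$ hidden units, where $m$ is polynomially related to $d$, fits $\Theta(md)$ random examples after $O(\log\log d)$ discrete updates.

The closest earlier work concerns the binary perceptron. The algorithms proved to work at constant density $n/d$ either fix the weights irrevocably in sequence [5, 6, 7] or pass through fractional weights [8]. Local search has long been expected to struggle [9, 10], and almost all solutions are isolated [11]. Non-rigorous work suggests that changing the loss can help [12, 13]. To our knowledge, no earlier proof shows that single-flip descent succeeds at constant density. Our constant $1/300$ is smaller than those of [5, 8]; the new content is the statement about every local minimum.

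For two layers, Baum [14] fits $n$ points with $O(n/d)$ threshold units, using real weights obtained from linear systems. Gradient-based results [15, 16, 17] use real weights and lose logarithmic factors. We know of no earlier algorithm that attains the optimal order with $\pm1$ weights.

Section 2 gives the assumptions and the convergence theorems. Section 3 applies them to the perceptron and compares with quantisation. Section 4 treats two-layer networks. Supporting lemmas are in the appendices.

## 2 Bit-Flip Updates and their Convergence

Weights lie in $\{\pm1\}^d$, and $w^{(i)}$ is $w$ with coordinate $i$ flipped.

**Definition 1 (Discrete update).** A discrete update scheme is a random sequence $w_{k+1}=w_k-\bar g(w_k,\xi_k)$ in $\{\pm1\}^d$, with $\bar g$ integer-valued. A point $w$ is a *local minimum* of $F$ if $F(w^{(i)})\ge F(w)$ for all $i$.

Our loss is a smoothed minimum margin. The smoothing is the $\ell_{1/2}$ regulariser of [18], which Pesenti and Vladu [19] used to steer fractional colourings in discrepancy theory.

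**Definition 2 (Soft minimum).** For $\tau>0$ and $z\in\mathbb R^n$, let
$$\operatorname{smin}(z)=\max_{\theta<\min_j z_j}\Big(\theta-\sum_j\frac{\tau^2}{z_j-\theta}\Big),\qquad p_j=\frac{\tau^2}{(z_j-\theta)^2},$$
where $p$ is evaluated at the unique maximiser $\theta$.

Optimality in $\theta$ gives $\sum_jp_j=1$. The function $\operatorname{smin}$ is concave with gradient $p$, and it equals $\langle p,z\rangle-2\tau\sum_j\sqrt{p_j}$. Hence
$$\langle p,z\rangle-2\tau\sqrt n\ \le\ \operatorname{smin}(z)\ \le\ \min_jz_j\ \le\ \langle p,z\rangle.\tag{2.1}$$

The first assumption concerns the matrix $X\in\mathbb R^{n\times d}$ whose rows are the inputs $x_j$. It does not involve the labels.

**Assumption 3 (Inputs).**

(a) Every row satisfies $\sum_ix_{ji}^2\le 9d/8$ and $\sum_ix_{ji}^4\le4d$.

(b) There is $\lambda>0$ such that $\|X^Tv\|_1\ge\lambda d\|v\|_2$ for all $v\in\mathbb R^n$.

We use convex losses $F(w)=-\operatorname{smin}(Aw-b)$, where each row of $A$ is some $\pm x_j$. Write $g=-\nabla F(w)=A^Tp$, and set
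$$D(w)=\frac{\|g\|_1-\langle w,g\rangle}{d}-\frac{10}{\tau}\|p\|_2 .$$
For $\tau\ge8$, Lemma 13 (Appendix A) shows that
$$\frac1d\sum_i\big(F(w)-F(w^{(i)})\big)_+\ \ge\ D(w).\tag{2.2}$$
The second assumption asks the update to realise a fraction of this decrease.

**Assumption 4 (Update bound).** There is $\mu>0$ such that, whenever $D(w_k)>0$,
$$F(w_k)-\mathbb E_{\xi_k}[F(w_{k+1})]\ge\mu D(w_k).$$

For labels $y\in\{\pm1\}^n$, the *margin* of $w$ is $\min_jy_j\langle x_j,w\rangle$.

**Theorem 5 (Classification).** Let $X$ satisfy Assumption 3, and suppose that
$$\gamma:=\frac{\lambda d}{\sqrt n}-10\sqrt d>0 .$$
For any labels, let $A=\operatorname{diag}(y)X$, $\tau=\sqrt{5d/n}$ and $F(w)=-\operatorname{smin}(Aw)$. Then every local minimum of $F$ has margin greater than $\gamma$. From any initial point, a scheme satisfying Assumption 4 reaches such a margin in at most $3d^{3/2}/\mu$ expected steps.

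*Proof.* Taking a coordinate vector in Assumption 3(b) gives $\lambda^2\le9/8$. So $\gamma>0$ implies $d>88n$, $\tau\ge8$ and $\lambda>10/\tau$.

Let $z=Aw$, so that $\langle w,g\rangle=\langle p,z\rangle$. Using Assumption 3(b), then $\|p\|_2\ge n^{-1/2}$ and (2.1),
$$\begin{aligned}
d\,D(w)&\ge(\lambda-10/\tau)\,d\,\|p\|_2-\langle p,z\rangle\\
&\ge(\lambda-10/\tau)\,d/\sqrt n-2\tau\sqrt n-\min_jz_j\\
&=\lambda d/\sqrt n-4\sqrt{5d}-\min_jz_j\\
&\ge\gamma+\sqrt d-\min_jz_j .
\end{aligned}$$
Thus $D(w)\ge d^{-1/2}$ whenever the margin is at most $\gamma$. By (2.2), no such $w$ is a local minimum.

Let $T$ be the first time the margin exceeds $\gamma$. Telescoping Assumption 4 up to time $\min(T,K)$ gives
$$\mu d^{-1/2}\,\mathbb E[\min(T,K)]\le\max F-\min F,$$
with extrema over the cube. Since $|z_j|\le d\sqrt{9/8}$, (2.1) bounds the right side by $2d\sqrt{9/8}+2\sqrt{5d}\le3d$. Let $K\to\infty$. ∎

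The same argument handles real targets.

**Theorem 6 (Regression).** Let $X$ satisfy Assumption 3 with $\lambda\ge1/2$, and let $\|b\|_2\le d/4$. Put $\tau=100$ and $F(w)=-\operatorname{smin}(Xw-b,\,b-Xw)$, a soft minimum of $2n$ numbers. Then every local minimum satisfies
$$\|Xw-b\|_\infty<200\sqrt n .$$
From any initial point, a scheme satisfying Assumption 4 reaches this accuracy in $O(d\sqrt n/\mu)$ expected steps.

*Proof.* Let $\rho=Xw-b$, and suppose $\|\rho\|_\infty\ge200\sqrt n=2\tau\sqrt n$. Write $p=(p^+,p^-)$, where $p_j^\pm=\tau^2/(\pm\rho_j-\theta)^2$, and set $v=p^+-p^-$.

Since $\theta<-\|\rho\|_\infty$, we have $\min(p_j^+,p_j^-)\le\tau^2/\theta^2\le1/(4n)$. Therefore
$$\|v\|_1\ge\tfrac12,\qquad\|v\|_2\ge\frac1{2\sqrt n},\qquad\|p\|_2\le\|v\|_2+\frac{\sqrt{2n}}{4n}\le2\|v\|_2 .$$
Also $g=X^Tv$ and $v_j\rho_j\le0$ for each $j$. So $\langle w,g\rangle=\langle v,\rho\rangle+\langle v,b\rangle\le d\|v\|_2/4$, and
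$$D(w)\ge\big(\tfrac12-\tfrac14-\tfrac15\big)\|v\|_2\ge\frac1{40\sqrt n}.$$
Assumption 3(b) forces $n\le d$, so (2.1) gives $\max F-\min F=O(d)$. Conclude as in Theorem 5. ∎

The term $10\|p\|_2/\tau$ in $D$ is the price of a finite step. In [1] the corresponding price is an additive constant, which produces the noise floor. Here it is proportional to $\|p\|_2$, as is the lower bound on $\|g\|_1$. The gain from flipping therefore still dominates when the loss concentrates on a few badly fitted examples.

## 3 Example: The Binary Perceptron

We check Assumption 4 for three schemes.

- The *greedy* update makes the best improving flip.
- The *random* update picks a uniform coordinate and flips it if this lowers $F$.
- The *ZIM* update of [1], with one trial and restricted to the cube, has parameters $0<r\le1$ and $c>0$. It picks coordinate $i$ with probability $r(|g_i|+c)/(\|g\|_1+cd)$ and flips it if $w_ig_i<0$.

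**Proposition 7.** Under Assumption 3(a) with $\tau\ge8$, the greedy and random updates satisfy Assumption 4 with $\mu=1$. For $\pm1$ inputs, the ZIM update satisfies it with $\mu=rc/(1+c)$.

*Proof.* The first claim is (2.2).

For ZIM, let $I=\{i:w_ig_i<0\}$, $\Gamma=\sum_{i\in I}|g_i|$ and $h=10\|p\|_2/\tau$, so that $D=2\Gamma/d-h$. By Lemma 13, flipping $i\in I$ lowers $F$ by at least $2|g_i|-h$. By Cauchy–Schwarz,
$$\sum_{i\in I}(|g_i|+c)(2|g_i|-h)\ \ge\ \frac{2\Gamma^2}d-h\Gamma+2c\Gamma-chd=(\Gamma+cd)D .$$
Since $|g_i|\le1$, the expected decrease is at least $rcD/(1+c)$ when $D>0$. ∎

**Corollary 8.** Let $X$ have independent standard Gaussian entries, with $\kappa=\sqrt{2/\pi}$, or independent uniform signs, with $\kappa=1/\sqrt2$. Let $n\le d/300$ and $d\to\infty$. With probability $1-o(1)$, Theorems 5 and 6 apply simultaneously to all labels and all targets with $\|b\|_2\le d/4$, and
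$$\gamma=(\kappa-o(1))\frac d{\sqrt n}-12\sqrt d>0 .$$

*Proof.* Lemma 14 (Appendix B) gives Assumption 3 with $\lambda=\kappa-2\sqrt{n/d}-o(1)\ge1/2$. Positivity follows from $12/\sqrt{300}<1/\sqrt2$. ∎

This margin has the optimal order. For fixed labels, averaging over the examples bounds the margin of every $w\in[-1,1]^d$ by $\|X^Ty\|_1/n$. For Gaussian inputs this is $(\kappa+o(1))d/\sqrt n$ with high probability. So, as $n/d\to0$, every local minimum attains a $1-o(1)$ fraction of the best margin, even among fractional weights.

With $b=0$, Theorem 6 solves the symmetric perceptron $\|Xw\|_\infty\le\delta\sqrt d$ at density $n/d=\Theta(\delta^2)$ for small $\delta$. This is the order achieved in [7]. Stable algorithms cannot improve it by more than a factor of order $\log(1/\delta)$ [20].

We now compare with quantisation. Call a possibly randomised learner $X\mapsto u(X)\in\mathbb R^d\setminus\{0\}$ *equivariant* if $u(XR^T)$ has the law of $Ru(X)$ for every orthogonal $R$. Examples are SGD from an isotropic initialisation, the perceptron algorithm, support vector machines and least squares. A *quantiser* is any possibly randomised map $Q:\mathbb R^d\to\{\pm1\}^d$ that sees only $u$. This includes nearest and stochastic rounding at any scale.

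**Proposition 9.** There is an absolute constant $c>0$ with the following property. Let $X$ be Gaussian with $n\le d$ and $n\to\infty$, and fix the labels or targets. Let $w=Q(u(X))$ for an equivariant learner and a quantiser. Then, with probability $1-o(1)$:

(a) $w$ misclassifies an example, provided $d\le cn\log n$;

(b) $\|Xw-b\|_\infty\ge c\sqrt{d\log n}$.

The proof is in Appendix B. Discrete updates therefore save a factor $\log n$ in model size for classification, and a factor $\sqrt{(d/n)\log n}$ in regression error. The proposition does not cover quantisers that consult the data, or training that sees the grid.

## 4 Example: Binarised Two-Layer Networks

We now take $n$ much larger than $d$. For odd $d$, consider
$$f_W(x)=\sum_{k=1}^m\operatorname{sign}\langle w_k,x\rangle,\qquad W\in\{\pm1\}^{m\times d}.$$
The classifier $\operatorname{sign}f_W$ is a depth-two majority circuit. The inputs $x_j$ are independent and uniform in $\{\pm1\}^d$, and the labels are fixed. The vectors $a_j=y_jx_j$ are then also independent and uniform. Since $f_W$ is odd, the goal is $f_W(a_j)>0$ for all $j$.

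The update uses two earlier ideas. Shrinking blocks of fresh coordinates repair the examples still at risk, as in the perceptron algorithm of Kim and Roche [5]. A high-degree polynomial decorrelates the hidden units, as in [15, 16].

Fix an integer $q\ge1$ and a density $\alpha>0$. Put $\ell=4q$ and $L=\lceil8\log_2\log d\rceil$. For $0\le s\le L$, choose the following in advance.

- Disjoint sets $G_s,V_s$ of input coordinates, each of size $t_s=\lfloor2^{-s-3}d\rfloor$. Write $B_s=G_s\cup V_s$. At least $d/2$ coordinates lie in no block.
- A partition of the hidden units into groups $U_s$ with $2^{-s-2}m\le|U_s|\le2^{-s}m$.

Let $\sigma_s(w,a)$ be the average of $\operatorname{sign}\langle w',a\rangle$ over all sign vectors $w'$ that agree with $w$ outside $B_s\cup\dots\cup B_L$. It depends only on the pre-activation outside those blocks. Define
$$Z_s(j)=\sum_{k\in U_0\cup\dots\cup U_{s-1}}\sigma_s(w_k,a_j),\qquad\chi_s(v)=\binom{t_s}{\ell}^{-1/2}\sum_{I\subseteq G_s,\ |I|=\ell}\ \prod_{i\in I}v_i .$$
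Thus $Z_0=0$ and $Z_{L+1}(j)=f_W(a_j)$. With small constants $c_0,c_1>0$ depending only on $q$, set $K=c_1/\sqrt\alpha$ and
$$h_s=2^{-s/8}K\sqrt m,\quad N_s=2^{-2(\ell+2)s}\alpha md,\quad\varepsilon_s=c_0(t_s/d)^{\ell/2},\quad\eta_s=\sqrt{\frac{\varepsilon_s}{12N_s}}.$$

**Definition 10 (Block update).** Start from uniform $W$. At step $s=0,\dots,L$, let $T_s=\{j:Z_s(j)\le h_s\}$. Put $T_s'=T_s$ if $|T_s|\le N_s$, and $T_s'=\varnothing$ otherwise. For $k\in U_s$ and $i\in V_s$, independently redraw $w_{ki}\in\{\pm1\}$ with mean
$$\tanh\Big(\eta_s\sum_{j\in T_s'}\chi_s(w_k\odot a_j)\,a_{ji}\Big).$$

The sum is a straight-through descent direction for a hinge loss, with $\chi_s$ as the surrogate derivative of the sign. Only the binary weights and the step number are kept between steps.

**Theorem 11.** For every $q$ there is $c>0$ such that the following holds for each fixed $\alpha\in(0,c]$, as $d\to\infty$. If $d^{1/q}\le m\le d^q$ and $n\le\alpha md$, then after the $L+1=O(\log\log d)$ block updates, the network classifies all $n$ examples correctly with probability at least $1-e^{-c/\alpha}-o(1)$.

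*Proof.* Constants depend only on $q$, and *negligible* means $d^{-\omega(1)}$. Group $U_s$ changes only at step $s$, so all quantities below may be evaluated at the final weights. For $r\le s$, define
$$Y_{r,s}(j)=\sum_{k\in U_r}\big(\sigma_{s+1}(w_k,a_j)-\mathbf 1_{r<s}\,\sigma_s(w_k,a_j)\big).$$
Then $Z_{s+1}-Z_s=\sum_{r\le s}Y_{r,s}$. Define the shortfall and its scale by
$$E_{r,s}(j)=\Big(2^{s+1}K\sqrt m\,\mathbf 1_{r=s,\ j\in T_s'}-Y_{r,s}(j)\Big)_+,\qquad\omega_{r,s}=2^{-(r+s)/4}\sqrt m .$$
Lemmas 17 and 18 (Appendix C) give, uniformly in $u>0$,
$$\Pr[E_{r,s}(j)\ge u\,\omega_{r,s}]\le3e^{-c_2u^2}+\text{negligible}.\tag{4.1}$$

Define $T_{L+1}$ by the same threshold formula. Suppose that $|T_s|\le N_s$ and $j\in T_{s+1}$. There are two cases.

- If $j\notin T_s$, then $\sum_{r\le s}E_{r,s}(j)\ge h_s-h_{s+1}=(1-2^{-1/8})h_s$. The corresponding scales sum to $O(2^{-s/4}\sqrt m)$.
- If $j\in T_s$, then $\sum_{r\le s'\le s}E_{r,s'}(j)\ge2^{s+1}K\sqrt m-h_{s+1}\ge2^sK\sqrt m$. The corresponding scales sum to $O(\sqrt m)$.

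In both cases, some pair $r\le s'\le s$ has $E_{r,s'}(j)\ge c_3K2^{s/8}\omega_{r,s'}$. By (4.1),
$$\mathbb E\big[|T_{s+1}|\,\mathbf 1_{|T_s|\le N_s}\big]\le3n(s+1)^2e^{-c_4K^22^{s/4}}+\text{negligible}.\tag{4.2}$$
We have $|T_0|\le N_0$. By Markov's inequality, the probability that $|T_s|>N_s$ for some $s\le L$ is at most
$$\sum_{s\ge0}3(s+1)^2\,2^{2(\ell+2)(s+1)}e^{-c_4K^22^{s/4}}+o(1).$$
For small $\alpha$, this is at most $e^{-c/\alpha}+o(1)$.

Finally $2^{L/4}\ge\log^2d$, so (4.2) is $o(1)$ at $s=L$. Outside these failure events $T_{L+1}$ is empty, which means $f_W(a_j)>h_{L+1}>0$ for all $j$. ∎

There are only $2^{md}$ networks, so uniformly random labels can be fitted with probability at most $2^{md-n}$. Theorem 11 is therefore optimal up to its constant.

Our results concern training error. They do not address generalisation, and the two-layer proof relies on independent input coordinates. We also do not know whether some loss makes every local minimum of the two-layer network a solution, as Theorem 5 does for one layer.

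## References

[1] P. Wilson, F. Zanasi, G. Constantinides. Convergence for discrete parameter update schemes. arXiv:2512.04051.

[2] V. M. Nguyen et al. BOLD: Boolean logic deep learning. arXiv:2405.16339.

[3] H. Li et al. Training quantized nets: a deeper understanding. arXiv:1706.02379.

[4] M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: quantized training without full-precision master weights. arXiv:2601.22101.

[5] J. H. Kim, J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. JCSS, 1998.

[6] E. Abbe, S. Li, A. Sly. Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster. STOC 2022.

[7] N. Bansal, J. Spencer. On-line balancing of random inputs. Random Structures & Algorithms, 2020.

[8] S. Li, T. Schramm, K. Zhou. Discrepancy algorithms for the binary perceptron. STOC 2025.

[9] H. Horner. Dynamics of learning for the binary perceptron problem. Z. Phys. B, 1992.

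[10] H. Huang, Y. Kabashima. Origin of the computational hardness for learning with binary synapses. Phys. Rev. E, 2014.

[11] S. Gong, S. Li. Strong freezing in binary perceptron models. arXiv:2610.06275.

[12] C. Baldassi, F. Pittorino, R. Zecchina. Shaping the learning landscape in neural networks around wide flat minima. PNAS, 2020.

[13] D. Barbier. When low-loss paths make a binary neuron trainable. arXiv:2601.23241.

[14] E. Baum. On the capabilities of multilayer perceptrons. J. Complexity, 1988.

[15] A. Daniely. Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. Preprint, 2020.

[16] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. NeurIPS 2020.

[17] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Ann. Statist., 2022.

[18] Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC 2015.

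[19] L. Pesenti, A. Vladu. Discrepancy minimization via regularization. SODA 2023.

[20] D. Gamarnik, E. Kızıldağ, W. Perkins, C. Xu. Algorithms and barriers in the symmetric binary perceptron model. FOCS 2022.

[21] S. Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.

[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[24] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## Appendix A. Lemmas for Section 2

**Lemma 12.** For all $z$ and $e$, with $p$ evaluated at $z$,
$$\operatorname{smin}(z+e)\ge\operatorname{smin}(z)+\langle p,e\rangle-\sum_jp_j^{3/2}\Big(\frac{2e_j^2}\tau+\frac{e_j^4}{\tau^3}\Big).$$

*Proof.* Let $s_j=z_j-\theta=\tau/\sqrt{p_j}$ and $e_j'=\max(e_j,-s_j/2)$. For $x\ge-s/2$,
$$\frac1{s+x}=\frac1s-\frac x{s^2}+\frac{x^2}{s^2(s+x)}\le\frac1s-\frac x{s^2}+\frac{2x^2}{s^3}.$$
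Evaluate the definition of $\operatorname{smin}(z+e')$ at the same $\theta$. Since $e_j'\ge e_j$ and $|e_j'|\le|e_j|$, this gives
$$\operatorname{smin}(z+e')\ge\operatorname{smin}(z)+\langle p,e\rangle-\frac2\tau\sum_jp_j^{3/2}e_j^2 .$$
The soft minimum is monotone and commutes with adding a constant. So replacing $e'$ by $e$ costs at most $\max_j(|e_j|-s_j/2)_+$. Since $u-\frac12\le u^4$ for $u\ge0$, this is at most $\sum_je_j^4/s_j^3$. ∎

**Lemma 13.** Under Assumption 3(a) with $\tau\ge8$, there are $h_i\ge0$ such that
$$F(w)-F(w^{(i)})\ge-2w_ig_i-h_i,\qquad\frac1d\sum_ih_i\le\frac{10}\tau\|p\|_2 .$$
For $\pm1$ inputs the $h_i$ are all equal. In all cases (2.2) holds.

*Proof.* Apply Lemma 12 with $e_j=-2w_iA_{ji}$. This gives the first inequality with
$$h_i=\sum_jp_j^{3/2}\big(8A_{ji}^2/\tau+16A_{ji}^4/\tau^3\big).$$
The average over $i$ is at most $(9/\tau+64/\tau^3)\sum_jp_j^{3/2}$. By Cauchy–Schwarz, $\sum_jp_j^{3/2}\le\|p\|_2$. Finally, (2.2) follows from $\sum_i(-2w_ig_i)_+=\|g\|_1-\langle w,g\rangle$. ∎

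## Appendix B. Lemmas for Section 3

**Lemma 14.** For either distribution of Corollary 8 and $n\le d$, Assumption 3 holds with $\lambda=\kappa-2\sqrt{n/d}-d^{-1/5}$, whenever this is positive, with probability $1-o(1)$.

*Proof.* Part (a) is immediate for signs. For Gaussians, a fourth-moment bound shows that each row fails with probability $O(d^{-2})$.

For (b), let $X_i$ be the columns of $X$. Put $\epsilon=d^{-1/5}$ and $\phi(x)=\min(|x|,1/\epsilon)$. For a unit vector $v$ we have $\mathbb E|\langle X_i,v\rangle|\ge\kappa$, by [21] in the case of signs. Since $|x|-\phi(x)\le\epsilon x^2/4$, it follows that $\mathbb E\phi(\langle X_i,v\rangle)\ge\kappa-\epsilon/4$. Let
$$\Delta=\sup_{\|v\|_2=1}\sum_i\big(\mathbb E\phi(\langle X_i,v\rangle)-\phi(\langle X_i,v\rangle)\big).$$
Symmetrisation and contraction [22] give $\mathbb E\Delta\le2\,\mathbb E\|\sum_i\pm X_i\|_2\le2\sqrt{nd}$. Changing one column changes $\Delta$ by at most $1/\epsilon$. By the bounded differences inequality, $\Delta\le2\sqrt{nd}+3\epsilon d/4$ except with probability $e^{-\epsilon^4d}$. ∎

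*Proof of Proposition 9.* The pair $(X,u)$ has the same law as $(XR^T,Ru)$, so $\hat u=u/\|u\|_2$ is uniform on the sphere. Put $\rho=\langle\hat u,w\rangle/\sqrt d$. Since $\sqrt{2/\pi}<4/5$, with high probability $|\rho|\le\|\hat u\|_1/\sqrt d\le4/5$.

Given $(u,w)$, the law of $X$ is invariant under rotations fixing $u$. So $Xw$ has the law of
$$\sqrt d\,\big(\rho X\hat u+\sqrt{1-\rho^2}\,Xv\big),$$
where, given $(X,u,w)$, the vector $v$ is uniform on the unit sphere of $\hat u^\perp$.

Put $a_j=y_jx_j$, with $y_j=1$ in part (b). With high probability, $\|X\|_{\rm op}\le3\sqrt d$, every $\|a_j\|_2^2\le2d$, and $\|a_j-a_l\|_2^2\ge3d/2$ for $j\ne l$. Then
$$J=\{j:|\langle a_j,\hat u\rangle|\le5\sqrt{d/n}\}$$
has at least $n/2$ elements. For large $n$, the projections onto $\hat u^\perp$ of the $a_j$ with $j\in J$ are $\sqrt d$-separated. Sudakov's inequality and concentration on the sphere [22] give
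$$\min_{j\in J}\langle a_j,v\rangle\le-c'\sqrt{\log n}\quad\text{with probability }1-o(1).\tag{B.1}$$

For (a), the margin is then at most $\sqrt d\,\big(4\sqrt{d/n}-\frac35c'\sqrt{\log n}\big)$. This is negative for small $c$.

For (b), fix $(X,u,w)$ and draw independent copies $v,v'$. If both give error below $c\sqrt{d\log n}$, then $\frac35\|X(v-v')\|_\infty\le2c\sqrt{\log n}$. But $v-v'$ has uniform direction, and norm at least $1$ with high probability. For small $c$, (B.1) shows that the square of the conditional success probability is $o(1)$. ∎

## Appendix C. Lemmas for Section 4

Besides the inequalities of Hoeffding, Bernstein and Rosenthal, we use three standard results.

- *Hypercontractivity* [23]. A degree-$\ell$ polynomial $P$ of uniform signs has $\|P\|_a\le(a-1)^{\ell/2}\|P\|_2$ for $a\ge2$.
- *Matrix Chernoff* [24]. Suppose independent positive semidefinite $M\times M$ matrices have norms at most $R$, and their expected sum has norm at most $\nu$. Then their sum has norm above $6\nu$ with probability at most $M2^{-6\nu/R}$.
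- *Concentration on the cube* [22, Theorem 5.3]. If $\sum_i(\Psi(x)-\Psi(x^{(i)}))^2\le\nu$ for every sign vector $x$, then $\Pr[\Psi<\mathbb E\Psi-u]\le e^{-u^2/\nu}$ under the uniform law.

For Lemmas 15–17, fix $s$ and drop it from the notation. Write $M=|U|$, $\beta=t/d$ and $\Lambda=\log^\ell d$. Each of $\beta$, $M/m$ and $N/(md)$ is at least $1/\operatorname{polylog}d$. In particular, $\eta\sqrt d\le\operatorname{polylog}(d)/\sqrt m$.

The set $T:=T_s'$ is independent of the data in $B_s$ and of the initial weights of $U_s$. We condition on it throughout. Let $v_k$ be the weights of unit $k$ in $G$, and let $\chi_{kl}=\chi(w_k\odot a_l)$. Constants $c,C$ depend only on $q$.

**Lemma 15.** Except with negligible probability, the matrix $(\chi_{kl})_{k\in U,\,l\in T}$ has entries at most $\Lambda$ in absolute value and squared operator norm at most $12N$.

*Proof.* For uniform $v$ we have $\mathbb E\chi(v)^2=1$, so $|\chi(v)|>\Lambda$ has negligible probability by hypercontractivity. A union bound covers all $\chi_{kl}$ and all $\chi(v_k\odot v_{k'})$ with $k\ne k'$.

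Given the $v_k$, the columns are independent. Their second-moment matrix has diagonal entries $1$ and off-diagonal entries
$$\binom t\ell^{-1/2}\chi(v_k\odot v_{k'}).$$
Its norm is at most $1+M\Lambda\binom t\ell^{-1/2}\le2$, because $M\le d^q$ and $\ell=4q$.

Replace by zero any column with an entry above $\Lambda$ in absolute value. This can only decrease the second-moment matrix. Apply matrix Chernoff with $\nu=2N$ and $R=M\Lambda^2$. The failure probability is negligible, since $N/R\ge d/\operatorname{polylog}d$. ∎

**Lemma 16.** Let $\pi(v)$ be the probability that $\sum_{i\in G}v_i$ plus $d-t-1$ independent uniform signs equals zero. If $c_0$ is small enough, then, except with negligible probability,
$$\sum_{k\in U}\pi(v_k)\big(\chi(v_k)-\varepsilon|\chi(v_k)|\big)\ge cM\beta^{\ell/2}/\sqrt d .$$

*Proof.* Write $d-1=2D$. On a balanced vector of $2D$ signs, the elementary symmetric polynomial of degree $\ell$ is the coefficient of $z^\ell$ in $(1-z^2)^D$. This equals $\binom D{\ell/2}$, since $4\mid\ell$. By symmetry,
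$$\mathbb E[\pi\chi]=\binom t\ell^{1/2}\binom D{\ell/2}\binom{2D}\ell^{-1}\cdot\binom{2D}D4^{-D}\ \ge\ c\beta^{\ell/2}/\sqrt d .$$
Also $\pi\le C/\sqrt d$ and $\mathbb E|\chi|\le1$. So for small $c_0$, the term containing $\varepsilon$ removes at most half of this mean.

After multiplication by $\sqrt d$, the summands are independent and each fixed moment is bounded. By Rosenthal's inequality, their sum falls below half its mean with probability $O_a((M\beta^\ell)^{-a})$ for every fixed $a$. This is negligible. ∎

**Lemma 17.** If $c_1$ is small enough, (4.1) holds for $r=s$.

*Proof.* Fix $j$ and write $Y=Y_{s,s}(j)$. Replace $w_{ki}$ by $w_{ki}a_{ji}$ for $k\in U$, and replace $a_{li}$ by $a_{li}a_{ji}$. This preserves the $\chi_{kl}$, and the joint law of the group's initial weights and the other examples in $B_s$. It also preserves the update, since $\tanh$ is odd. So we may assume $a_j=(1,\dots,1)$.

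Let $\mathcal G$ consist of the $v_k$ and the data in $G$. We work on the $\mathcal G$-measurable event of Lemmas 15 and 16.

Let $H(v;\mu)$ be the expected majority of $d$ signs that equal $v$ on $G$, are independent with means $\mu_i$ on $V$, and are uniform elsewhere. It is multilinear in $\mu$. Its derivative $\partial_iH$ is the probability that the other $d-1$ signs sum to zero. At least $d/2$ of them are uniform, so $0\le\partial_iH\le C/\sqrt d$.

Given $\mathcal G$ and the data in $V$, the summands of $Y$ are independent and lie in $[-1,1]$. The conditional mean of $Y$ is
$$\Psi=\sum_{k\in U}H(v_k;\mu_k),\qquad\mu_{ki}=\tanh\Big(\eta\sum_{l\in T}\chi_{kl}a_{li}\Big).$$

*Fluctuations.* By Hoeffding's inequality, $Y\ge\Psi-u\sqrt M$ except with probability $e^{-u^2/2}$.

Next, flip one entry $a_{li}$, with $l\in T\setminus\{j\}$ and $i\in V$. In each $\mu_k$, only coordinate $i$ changes. By multilinearity and Taylor's theorem, $\Psi$ changes by
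$$-2\eta a_{li}\sum_k\zeta_{ki}\chi_{kl}+O\big(M\eta^2\Lambda^2/\sqrt d\big),\qquad\zeta_{ki}=(1-\mu_{ki}^2)\,\partial_iH(v_k;\mu_k).$$
The coefficients $\zeta_{ki}$ do not depend on $l$ and are at most $C/\sqrt d$. By Lemma 15, the sum of the squared changes over all $(l,i)$ is at most
$$Ct\Big(\frac{\eta^2NM}d+\frac{NM^2\eta^4\Lambda^4}d\Big)\le CM\Big(1+\frac{M\Lambda^4}N\Big)=O(M).$$
This holds for every value of the data in $V$. Concentration on the cube gives $\Psi\ge\mathbb E[\Psi\mid\mathcal G]-u\sqrt M$, except with probability $e^{-cu^2}$.

*Mean.* Given only $\mathcal G$, the new weights of a fixed unit $k$ are independent, because they use independent columns of the data. They have a common mean $\nu_k$. Hence $\mathbb E[\Psi\mid\mathcal G]=\sum_kH(v_k;\nu_k\mathbf 1)$.

If $j\notin T$, then $\nu_k=0$ by symmetry. If $j\in T$, then $\nu_k=\mathbb E\tanh(\eta\chi(v_k)+\xi)$, where $\xi$ is the symmetric sum over $l\ne j$. Since $\mathbb E\tanh\xi=0$ and $1-x^2\le\tanh'x\le1$,
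$$\nu_k=(1-\delta_k)\,\eta\chi(v_k),\qquad0\le\delta_k\le\eta^2\sum_{l\in T}\chi_{kl}^2\le\varepsilon .$$
The coefficients of $H(v;\cdot)$ have squares summing to at most $1$, and each linear coefficient is $\pi(v)$. For $t\nu^2\le1$, Cauchy–Schwarz therefore gives
$$|H(v;\nu\mathbf 1)-H(v;0)-t\pi(v)\nu|\le\big((1+\nu^2)^t-1-t\nu^2\big)^{1/2}\le t\nu^2 .$$
This applies, since $t\eta^2\Lambda^2=o(1)$. By Lemma 16, for $j\in T$,
$$\mathbb E[\Psi\mid\mathcal G]-\sum_kH(v_k;0)\ \ge\ c\,\eta tM\beta^{\ell/2}/\sqrt d-Mt\eta^2\Lambda^2 .$$
The ratio of the second term to the first is at most $\operatorname{polylog}(d)/\sqrt m=o(1)$. Since $1+3\ell/4\le\ell$, the right side is at least
$$cM\sqrt{d/N}\,\beta^{1+3\ell/4}\ \ge\ c'\,2^s\sqrt{m/\alpha}.$$
This is at least $2^{s+1}K\sqrt m$ once $c_1\le c'/2$.

Finally, without conditioning on $\mathcal G$, the terms $H(v_k;0)$ are independent, symmetric and bounded by $1$. Their sum is at least $-u\sqrt M$ except with probability $e^{-u^2/2}$. Add the three deviations, rescale $u$, and use $\sqrt M\le\omega_{s,s}$. ∎

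**Lemma 18.** The bound (4.1) holds for $r<s$.

*Proof.* Condition on all the data and on the final weights of $U_r$ in $B_r$. The other weights of $U_r$ play no part in steps $0,\dots,r$ and are never changed. So they remain independent and uniform.

The summands of $Y_{r,s}(j)$ are thus independent and bounded by $2$. They are centred, because $\sigma_s$ is the average of $\sigma_{s+1}$ over the weights in $B_s$.

Let $z$ be a unit's pre-activation outside $B_s\cup\dots\cup B_L$, and let $\xi$ be the remaining part. Then $\mathbb E\xi^2\le2^{-s}d$. The coordinates in no block ensure that $z$ has atoms at most $C/\sqrt d$. Each summand therefore has variance at most
$$\mathbb E[1-\sigma_s^2]\le4\Pr[|z|\le|\xi|]\le C\,\frac{2\,\mathbb E|\xi|+1}{\sqrt d}=O(2^{-s/2}).$$
The total variance is $O(m2^{-r-s/2})=O(\omega_{r,s}^2)$. Bernstein's inequality gives the tail $e^{-cu^2}$ for $u\le\omega_{r,s}$. For larger $u$, the tail is at most $e^{-c\omega_{r,s}^2}$, which is negligible. ∎
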